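# Detecting Byzantine Relays That Communicate at a Small Rate, up to Reordering, over Full-Rank Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two untrusted relays observe correlated i.i.d. sequences and forward them to a destination that has no clean reference. Permuting both sequences in the same way is known to be undetectable. We ask what else the relays can hide if they communicate after seeing their observations. We assume that the joint distribution of the observations has connected support and no two statistically identical symbols, and that the second hop has full column rank. We prove that for every $\delta>0$ there is a positive communication rate below which the following holds for long blocks. Except with exponentially small probability, either a likelihood-ratio test matched to the attack raises an alarm, or the forwarded block is within $\delta n$ symbols of one of $e^{\delta n}$ fixed reorderings of the received block. A reordering may move independent factors of the distribution separately and apply their symmetries. Thus, undetectable forgery beyond reordering needs a linear number of exchanged bits. The rank assumption cannot simply be dropped.

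## I. Introduction

A destination that hears its source only through relays needs some way to check what they forward. In two-way networks, a node can use its own transmissions as a reference [2], [3]. Cao, Wong, Lv, Gao and Yang [1] studied a network with two untrusted relays and no such reference. They showed that a non-manipulability condition characterizes detectability within a family of non-colluding attacks. They also observed that one colluding attack, a common permutation, defeats every detector.

This leaves open how much collusion a real forgery takes. Relays that communicate freely can replace the whole block by a fresh sample. Relays that exchange $o(n)$ bits cannot do so, but they can share hashes of their observations and adapt their block maps to them.

The closest result we know of is due to Berg, Shayevitz, Kim and Wang [4]. It concerns two parties who do not communicate and who reproduce a doubly symmetric binary source with divergence $o(1/n)$. Such parties must act essentially symbol by symbol, up to a permutation. Spectral and junta theorems for *secure* non-interactive reductions appear in [5]–[7]. These also exclude communication, and they impose a privacy requirement.

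These arguments use the product structure of the observations, as does the tensorization of maximal correlation [8]. Communication destroys that structure. A single shared random bit already raises the maximal correlation to one. A noisy second hop adds another difficulty: an output that looks honest does not by itself show that the forwarded block has full entropy.

Our contributions are as follows.

1. For connected, reduced sources and full-rank second hops, every attack of small enough communication rate is either detected, with exponentially small error probabilities, or close to a short list of reorderings (Theorem 1). The test may depend on the attack.
2. Under the same assumptions, we prove a rigidity theorem whose only restriction on the relays' cooperation is that it adds $o(n)$ to their mutual information (Theorem 2).
3. Lists of reorderings cannot be excluded, and the admissible rate is at most of order $\delta$ (Proposition 1). Non-manipulability cannot replace the rank assumption (Proposition 2).

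The proof of Theorem 2 runs the Gibbs sampler that alternates between the views of the two relays. After $k$ steps, mutual information bounds correlations up to a constant, and taking $k$th roots removes the constant. A related fact about contraction coefficients of Markov chains is in [10]. We also borrow the equivalence of sequences up to sublinear conditional entropy [9], conditioning on weak Gaussian observations [11], cumulant contrasts [12], and the less-noisy order [15].

Section II describes the model, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Notation

Alphabets are finite and logarithms are natural. Bold letters denote sequences of length $n$, and functions act on them symbol by symbol. The Hamming distance is $d$. For two laws on sequences, $\bar d$ is the least expected Hamming distance over couplings. We write $|\cdot|$ for a Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{Id}$ for the identity.

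We write $\mathbf A\equiv\mathbf B$ if $H(\mathbf A|\mathbf B)+H(\mathbf B|\mathbf A)=o(n)$. Replacing $\mathbf A$ by $\mathbf B$ then changes any entropy or mutual information by $o(n)$. By Fano's inequality, $\mathbb E\,d(\mathbf A,\mathbf B)=o(n)$ implies $\mathbf A\equiv\mathbf B$. Marton's inequality [13] states that, for a product law $\nu$,
$$\bar d(\nu',\nu)\le\sqrt{nD(\nu'\|\nu)/2}.\tag{1}$$

### B. Channel Model

As in [1], relay $m\in\{1,2\}$ receives $\mathbf U_m$ and forwards $\mathbf V_m$, both over the alphabet $\mathcal U_m$. The sequence of pairs $\mathbf U=(\mathbf U_1,\mathbf U_2)$ has law $P^n$. We call $P=P_{U_1,U_2}$ the *source*. Its marginals are positive, and it is not a point mass.

The destination observes the output $\mathbf Y$ of the memoryless channel $W=P_{Y|V_1,V_2}$ with input $\mathbf V=(\mathbf V_1,\mathbf V_2)$. With honest relays, $\mathbf Y\sim Q^n$, where $Q=WP$. The channel has *full rank* if its $|\mathcal U_1||\mathcal U_2|$ columns are linearly independent.

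The pair $(P,W)$ is *non-manipulable* [1] if the identity is the only pair of single-letter channels, applied independently by the relays, that preserves $Q$.

**Definition 1.** A source is *connected* if its support is a connected bipartite graph. It is *reduced* if distinct symbols of either relay induce distinct conditional laws for the other relay's symbol. An *isomorphism* is a pair of alphabet bijections carrying one source to another. A connected, reduced source is *prime* if it is not isomorphic to a product $P'\otimes P''$ in which neither factor is a point mass.

Factors of a connected, reduced source are connected and reduced. Such a source is therefore a product $P_1\otimes\cdots\otimes P_r$ of primes, and we fix one factorization. A block then consists of $nr$ independent *slots*, one for each time and each factor.

**Definition 2 (Shuffle).** A *shuffle* permutes the slots, sending each to a slot with an isomorphic factor and relabeling its content by an isomorphism.

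Shuffles are the reorderings referred to above. A shuffle preserves $P^n$, and each relay can carry out its own half of it.

### C. Communicating Relays

**Definition 3 (Attack of rate $\gamma$).** An attack has *rate $\gamma$* if there is a variable $T$ with at most $e^{\gamma n}$ values such that
$$\Pr(t,\mathbf v_1,\mathbf v_2|\mathbf u)=\Pr(t|\mathbf u)\Pr(\mathbf v_1|\mathbf u_1,t)\Pr(\mathbf v_2|\mathbf u_2,t).\tag{2}$$

For example, $T$ may be a shared key together with the transcript of an interactive protocol. It may also be a broadcast from a coordinator who sees both observations. Private randomness, memory and computation are unrestricted.

## III. Main Results

Let $P_{\mathbf Y}$ be the law of $\mathbf Y$ under a given attack. We use the decision statistic
$$\Lambda(\mathbf y)=\frac1n\log\frac{P_{\mathbf Y}(\mathbf y)}{Q^n(\mathbf y)}.$$

**Theorem 1 (Detectability up to reordering).** *Let $P$ be connected and reduced, and let $W$ have full rank. For every $\delta>0$ there is $\gamma>0$ with the following property. For all sufficiently large $n$ and every attack of rate $\gamma$, there is a list $\mathcal L$ of at most $e^{\delta n}$ shuffles such that:*

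1. *with honest relays, $\Pr\{\Lambda(\mathbf Y)>\gamma\}\le e^{-\gamma n}$;*
2. *under the attack,*
$$\Pr\Big\{\Lambda(\mathbf Y)\le\gamma\ \text{ and }\ \min_{\sigma\in\mathcal L}d(\mathbf V,\sigma\mathbf U)>\delta n\Big\}\le e^{-\gamma n}.$$

The bound on the list is essential, because any two blocks of the same type are permutations of each other.

Some dependence of the test on the attack is unavoidable. For any test, averaging gives a constant block $\mathbf v$ that is accepted at least as often as an honest block. One test does serve any prescribed family of $e^{\gamma n/2}$ attacks of rate $\gamma$. Taking the largest of their statistics preserves property 2 and gives false-alarm probability at most $e^{-\gamma n/2}$.

Theorem 1 is derived from the next result.

**Theorem 2 (Rigidity).** *Let $P$ and $W$ be as in Theorem 1. For a sequence of block lengths, let $\mathbf U\sim P^n$ and $\mathbf V$ be jointly distributed with*
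$$I(\mathbf U_1,\mathbf V_1;\mathbf U_2,\mathbf V_2)\le I(\mathbf U_1;\mathbf U_2)+o(n),\tag{3}$$
$$\bar d(W^nP_{\mathbf V},Q^n)=o(n).\tag{4}$$
*Then there is a random shuffle $\sigma$ with $I(\sigma;\mathbf U,\mathbf V)=o(n)$ and $\mathbb E\,d(\mathbf V,\sigma\mathbf U)=o(n)$.*

The following propositions limit what can be improved.

**Proposition 1.** *Let $P$ be connected and reduced, and let $W$ be arbitrary.*

1. *Suppose $\mathbf V=\sigma\mathbf U$, where $\sigma$ is chosen from a list $\mathcal L$ of shuffles by any rule. Then every test raises an alarm with probability at most $|\mathcal L|$ times its false-alarm probability.*
2. *For small $\delta$ and large $n$, some attack of rate $O(\delta)$ has $P_{\mathbf Y}=Q^n$ and comes within $\delta n$ of any given list of $e^{\delta n}$ shuffles with probability at most $e^{-\delta n}$.*

**Proposition 2.** *There is a non-manipulable pair $(P,W)$, with $P$ prime and $W$ not of full rank, that admits the following attack. The relays do not communicate, $P_{\mathbf Y}=Q^n$, and with probability tending to one, $\mathbf V$ is at distance $\Omega(n)$ from every shuffle of $\mathbf U$.*

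## IV. Checking the Conditions

Non-manipulability implies that $P$ is reduced, since a relay could otherwise resample between two equivalent symbols. It also implies that $P$ has no nontrivial automorphism. Hence, if $(P,W)$ is non-manipulable and $P$ is prime, the shuffles are exactly the common permutations.

Both alphabets of a nontrivial reduced factor have at least two symbols. A connected, reduced source is therefore prime whenever $|\mathcal U_1|$ or $|\mathcal U_2|$ is a prime number.

Consider the example in [1, Sec. V-A]. The relays see a bit of law $(.4999,.5001)$ through independent erasure channels with erasure probability $.1$. This ternary source is connected, reduced and prime. Its three marginal probabilities are distinct, so it has no nontrivial automorphism. Theorem 1 thus holds with a list of common permutations.

This conclusion applies to the noiseless second hop used in [1]. It also applies to any two orthogonal links with invertible transition matrices, however noisy.

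## V. Conclusions

For connected, reduced sources and full-rank second hops, relays that exchange a sublinear number of bits can hide only a choice among subexponentially many shuffles, together with $o(n)$ altered symbols. Our proof gives no explicit value of $\gamma$. We leave open whether the order $\delta$ in Proposition 1 is attained.

## Appendix A: Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

In part 1, $P_{\mathbf V}\le|\mathcal L|P^n$ pointwise, and hence $P_{\mathbf Y}\le|\mathcal L|Q^n$.

For part 2, let $p<1$ be the largest entry of $P$, and put $s=\lceil4\delta n/(1-p)^2\rceil$. Let $T$ consist of $s$ fresh samples from $P$, which replace the first $s$ pairs. Then $\mathbf V\sim P^n$.

Given $\mathbf U$ and a fixed shuffle $\sigma$, the fresh pairs disagree with $\sigma\mathbf U$ independently, each with probability at least $1-p$. Hoeffding's inequality gives
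$$\Pr\{d(\mathbf V,\sigma\mathbf U)\le\delta n\}\le e^{-(1-p)^2s/2}\le e^{-2\delta n}.$$
A union bound finishes the proof. ∎

### B. Proof of Proposition 2

Let $\mathcal U_m=\{0,1\}^2$, and let $W$ output the sum of its inputs in $\{0,1,2\}^2$. To define $P$, draw the two coordinates of $U_1+U_2$ independently, with laws
$$\big(\tfrac23(1-\epsilon),\ \epsilon,\ \tfrac13(1-\epsilon)\big)\quad\text{and}\quad\big(\tfrac34(1-\epsilon),\ \epsilon,\ \tfrac14(1-\epsilon)\big).$$
When a coordinate equals $1$, give the one to relay 1. The only exception is the sum $(1,0)$, where a fair coin decides. The support is connected and has ten points, so $P$ is not a product of two $2\times2$ sources.

We claim that $(P,W)$ is non-manipulable for small $\epsilon$. Otherwise, take non-identity pairs of channels preserving $Q$ along a sequence $\epsilon\to0$. The event $V_1\ne V_2$ is determined by $Y$. In any limit we therefore have $U_1=U_2$ and $V_1=V_2$, so both channels are the same deterministic map. This map preserves four distinct probabilities, so it is the identity.

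Thus the largest off-diagonal entry $\eta>0$ of the two channels tends to zero. But then
$$\Pr\{V_1\ne V_2\}-\Pr\{U_1\ne U_2\}\ge\Omega(\eta)-O(\epsilon\eta)>0,$$
a contradiction. Hence $P$ is reduced and prime, and its shuffles are permutations.

Now let each relay shift its sequence of second bits cyclically by one place. The two sequences of sums are independent and i.i.d., so $P_{\mathbf Y}=Q^n$. However, the type of $\mathbf V$ converges to a law with twelve support points, whereas the type of $\mathbf U$ converges to $P$. ∎

## Appendix B: Proof of Theorem 1

Property 1 is Markov's inequality. We deduce property 2 from Theorem 2. From now on, $\mathbf Z_m=(\mathbf U_m,\mathbf V_m)$ is the view of relay $m$.

*Claim.* For a suitable $\gamma$ and all large $n$, the following holds for every attack of rate $\gamma$. If an event $\mathcal E\subseteq\{\Lambda\le\gamma\}$ has probability at least $e^{-\gamma n}$, then some shuffle $\sigma$ satisfies
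$$\Pr\{d(\mathbf V,\sigma\mathbf U)\le\delta n\mid\mathcal E\}\ge e^{-\delta n/2}.$$

Suppose not. Take counterexamples with $\gamma\to0$ and $n\to\infty$, and work under the law conditioned on $\mathcal E$. Its divergence from the original law of $(\mathbf U,T,\mathbf V,\mathbf Y)$ is at most $\gamma n$. By the chain rule and (2), each of
$$D(P_{\mathbf U}\|P^n),\qquad I(\mathbf Z_1;\mathbf Z_2|T)-I(\mathbf U_1;\mathbf U_2|T),\qquad \mathbb E\,D\big(P_{\mathbf Y|\mathbf V}\|W^n(\cdot|\mathbf V)\big)$$
is at most $\gamma n$. Indeed, the middle quantity equals
$$I(\mathbf V_1;\mathbf Z_2|\mathbf U_1,T)+I(\mathbf V_2;\mathbf U_1|\mathbf U_2,T),$$
which is the least conditional divergence of $P_{\mathbf V|\mathbf U,T}$ from a kernel that factors as in (2).

Since $H(T)\le\gamma n$, we obtain (3). The conditioned law of $\mathbf Y$ is at most $e^{2\gamma n}Q^n$, so two applications of (1) give (4).

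By (1), we can couple $\mathbf U$ with $\mathbf U^*\sim P^n$ at expected distance $o(n)$. Condition (3) persists for $\mathbf U^*$. Apply Theorem 2, generating $\sigma$ from $(\mathbf U^*,\mathbf V)$ alone. Shuffles are $r$-Lipschitz, so both conclusions hold for $\mathbf U$ as well.

The event $\{d(\mathbf V,\sigma\mathbf U)\le\delta n\}$ then has probability tending to one. By data processing, it has probability at least $e^{-o(n)}$ when $\sigma$ is made independent of $(\mathbf U,\mathbf V)$. Some fixed shuffle does at least as well. This contradiction proves the claim.

Now start from $\mathcal E=\{\Lambda\le\gamma\}$. Repeatedly add the shuffle supplied by the claim to $\mathcal L$, and remove from $\mathcal E$ the outcomes that it covers. After at most $\lceil\gamma ne^{\delta n/2}\rceil\le e^{\delta n}$ steps, the remaining probability is at most $e^{-\gamma n}$. ∎

## Appendix C: Proof of Theorem 2

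We embed the alphabets in Euclidean space, show that the attack is nearly an orthogonal map, and then show that this map is nearly a shuffle. It suffices to find, within any subsequence of block lengths, a further subsequence on which the conclusion holds.

We use two facts about Gaussian observations. All noises $N$ are standard Gaussian and independent of everything else.

First, if $|\xi|\le\ell$ and $G=\sqrt\tau\,\xi+N$, then for any $S$,
$$I(G;S)\ge\frac{\tau}{2(1+\tau\ell^2)}\,\mathbb E\big|\mathbb E[\xi|S]-\mathbb E\xi\big|^2.\tag{5}$$
This is the Donsker–Varadhan inequality applied to the $(1+\tau\ell^2)$-subgaussian vector $G$.

Second, let $\xi_1,\xi_2$ be bounded vectors and let $G_a=\sqrt{t_a}\,\xi_a+N_a$. The Hessian formula of [14] states that
$$\frac{\partial^2}{\partial t_a\partial t_b}I(\xi_1,\xi_2;G_1,G_2)=-\tfrac12\,\mathbb E\big\|\mathrm{Cov}(\xi_a,\xi_b\,|\,G_1,G_2)\big\|_F^2.\tag{6}$$

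### A. A Spectral Embedding

Let $\mu$ be the law of $U_1$. On $L^2(\mu)$, define
$$Mf(u)=\mathbb E\big[\mathbb E[f(U_1)|U_2]\,\big|\,U_1=u\big].$$
This is a reversible, positive semidefinite Markov operator, which we also regard as a channel. By connectedness, its eigenvalue $1$ is simple.

Put $e_u=\mathbf 1_u/\mu(u)$, so that $\langle e_u,f\rangle=f(u)$. For $0<\lambda<1$, define:

- $\Pi_\lambda$, the projection onto the $\lambda$-eigenspace, which may be zero;
- $a_\lambda(u)$, the list of values at $u$ of all eigenfunctions with eigenvalue greater than $\lambda$;
- $K_\lambda$, conditional expectation given $a_\lambda$;
- $\phi_\lambda(u)=(\mathrm{Id}-K_\lambda)\Pi_\lambda e_u$, and $\mathcal F_\lambda$, the span of these vectors.

Let $\Phi_1=(\phi_\lambda)_\lambda$, with values in the external orthogonal sum $\mathcal H_1=\bigoplus_\lambda\mathcal F_\lambda$. Define $\Phi_2$ and $\mathcal H_2$ in the same way for relay 2. Set
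$$\Theta(u_1,u_2)=(\Phi_1(u_1),\Phi_2(u_2))\in\mathcal H=\mathcal H_1\oplus\mathcal H_2.$$

**Lemma 1.**

1. *The functions $a_\lambda$ and $(\phi_{\lambda'})_{\lambda'>\lambda}$ determine each other, and $\Phi_1,\Phi_2$ are injective.*
2. *The vector $\Theta(U_1,U_2)$ is centered, and no nonzero linear functional of it is constant.*
3. *The embedding of $P'\otimes P''$ is the orthogonal sum of the embeddings of $P'$ and $P''$.*

*Proof.* 1) Suppose that $a_\lambda$ and $\phi_\lambda$ agree at $u$ and $u'$. Then $h=\Pi_\lambda(e_u-e_{u'})$ satisfies $h=K_\lambda h$, so $|h|^2=h(u)-h(u')=0$. Thus all $\lambda$-eigenfunctions agree at $u$ and $u'$. Conversely, their values determine $\phi_\lambda$. Induction gives the first assertion.

If $\Phi_1(u)=\Phi_1(u')$, it follows that $M(e_u-e_{u'})=0$. This means that $u$ and $u'$ induce the same law of $U_2$, so $u=u'$.

2) Centering follows from $\mathbb E e_{U_1}=1$. For nonzero $w\in\mathcal F_\lambda$, the function $\langle w,\phi_\lambda(\cdot)\rangle$ is a nonzero $\lambda$-eigenfunction. Different eigenvalues cannot cancel. By connectedness, a nonconstant function of $U_1$ cannot cancel a function of $U_2$.

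3) We have $M=M'\otimes M''$ and $K_\lambda=K'_\lambda\otimes K''_\lambda$. If $\lambda'\lambda''=\lambda$ with $\lambda',\lambda''<1$, then both factors exceed $\lambda$. The corresponding product eigenfunctions are annihilated by $\mathrm{Id}-K_\lambda$. What remains is
$$\phi_\lambda(u',u'')=\phi'_\lambda(u')\otimes1+1\otimes\phi''_\lambda(u''),$$
and the two terms lie in orthogonal subspaces. ∎

### B. Faint Observations of the Forwarded Block

Replace $W$ by its average with the channel whose output is uniform. This preserves full rank and (4), and makes $Q$ positive. Since $\log Q^n$ is now Lipschitz, (4) and Fano's inequality give
$$D(W^nP_{\mathbf V}\|Q^n)=o(n).\tag{7}$$

By full rank and Pinsker's inequality, there is $c_0>0$ with $D(Wp\|Q)\ge c_0\|p-P\|_1^2$ for every input law $p$. Write $\mathbf V(j)$ for the $j$th forwarded pair. Divergence from a product law is superadditive, so for any $S$,
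$$c_0\sum_j\mathbb E\|P_{\mathbf V(j)|S}-P\|_1^2\le I(S;\mathbf V)+o(n).\tag{8}$$
In particular, if $J$ is an independent uniform index, the law $\bar P$ of $\mathbf V(J)$ tends to $P$.

Call a channel $\Gamma$ with input alphabet $\mathcal U_1$ *faint* if $D(\Gamma p\|\Gamma\mu)\le c_0\|p-\mu\|_1^2$ for every $p$. Bounding divergence by $\chi^2$ shows that it suffices for the output densities to satisfy
$$\max_{u,u',u''}\int(\Gamma_u-\Gamma_{u'})^2/\Gamma_{u''}\le c_0.$$
Hence $u\mapsto\sqrt\tau f(u)+N$ is faint for small $\tau$, and $M^k$ is faint for large $k$. So is a conditionally independent pair of such channels, for small enough $\tau$ and large enough $k$. Processing the output preserves faintness.

**Lemma 2.** *Let $\mathbf G$ be the output of a faint memoryless channel $\Gamma$ with input $\mathbf V_1$.*

1. *For any sequence $\mathbf S$, we have $I(\mathbf G;\mathbf S)\ge nI(G_J;S_J)-o(n)$.*
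2. *If the output has two components, then $I(\mathbf G';\mathbf G'')\le nI(G';G'')+o(n)$, where $(G',G'')\sim\Gamma\mu$.*

*Proof.* In (7), replace $W$ by $\Gamma$ one coordinate at a time, in both arguments of the divergence. Conditioning on the other outputs and using the chain rule shows that no replacement increases the divergence. Thus $D(P_{\mathbf G}\|(\Gamma\mu)^n)=o(n)$.

Part 1 follows from superadditivity applied to $\mathbb E\,D(P_{\mathbf G|\mathbf S}\|(\Gamma\mu)^n)$.

For part 2, let $\imath$ be the information density of $(G',G'')$. Then
$$I(\mathbf G';\mathbf G'')\le D(P_{\mathbf G}\|P_{G'}^n\times P_{G''}^n)=o(n)+n\,\mathbb E\,\imath(G'_J;G''_J).$$
The last expectation tends to $I(G';G'')$ because $\bar P\to P$. ∎

### C. Retained Functions and the Gibbs Sampler

By (3) and the chain rule,
$$I(\mathbf V_1;\mathbf Z_2|\mathbf U_1)+I(\mathbf V_2;\mathbf Z_1|\mathbf U_2)=o(n).\tag{9}$$

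Call a function $a$ on $\mathcal U_m$ *retained* if $H(a(\mathbf U_m)|a(\mathbf V_m))=o(n)$. Since $\bar P\to P$, subadditivity gives $H(a(\mathbf V_m))\le H(a(\mathbf U_m))+o(n)$. A retained function therefore satisfies $a(\mathbf U_m)\equiv a(\mathbf V_m)$.

A pair of retained functions is retained. So each relay has a finest retained function, which we call $\bar a_m$.

**Lemma 3.** *The conditional law of $\bar a_1(U_1)$ given $U_2$ depends only on $\bar a_2(U_2)$. The same holds with the relays exchanged.*

*Proof.* Let $b(u_2)$ be this conditional law. We show that $b$ is retained. Put
$$\mathbf A=\bar a_1(\mathbf U_1),\quad\mathbf A'=\bar a_1(\mathbf V_1),\quad\mathbf B=b(\mathbf U_2),\quad\mathbf B'=b(\mathbf V_2).$$
Subadditivity and $\bar P\to P$ give
$$H(\mathbf A|\mathbf B')\le H(\mathbf A'|\mathbf B')+o(n)\le H(\mathbf A|\mathbf B)+o(n).$$
Sufficiency of $b$ and (9) give $I(\mathbf A;\mathbf B'|\mathbf B)=o(n)$.

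With $S_i=(\mathbf B',A_{<i},B_{<i})$, the chain rule yields
$$\sum_iH(A_i|S_i)\le H(\mathbf A|\mathbf B)+o(n),\qquad\sum_iI(A_i;S_i|B_i)=o(n).$$
Hence $\sum_iI(A_i;B_i|S_i)=o(n)$ as well.

For a law $q$ of $(A,B)$, consider the lower semicontinuous function
$$D(q_{A|B}\|P_{A|B}\,|\,q_B)+I_q(A;B).$$
It vanishes only if $q_B$ is a point mass, because distinct values of $b$ give distinct laws of $A$. By compactness, $H(q_B)$ is small whenever this function is small. Applying this to the posteriors given $S_i$ shows that $\sum_iH(B_i|S_i)=o(n)$. Therefore
$$H(\mathbf A,\mathbf B|\mathbf B')\le H(\mathbf A|\mathbf B)+o(n)=H(\mathbf A|\mathbf B,\mathbf B')+o(n).$$
This says that $H(\mathbf B|\mathbf B')=o(n)$. ∎

Starting from $\mathbf Z_1$, sample alternately from $P_{\mathbf Z_2|\mathbf Z_1}$ and $P_{\mathbf Z_1|\mathbf Z_2}$. Let $\mathbf Z_1^{(k)}=(\mathbf U_1^{(k)},\mathbf V_1^{(k)})$ be the state after $k$ round trips. This chain is stationary and reversible, and its operator $\mathcal M$ is positive semidefinite.

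**Lemma 4.** *Fix $k\ge1$ and a retained function $a$ on $\mathcal U_1$. There are sequences $\hat{\mathbf U}$ and $\hat{\mathbf A}$ with*
$$\mathbb E\,d(\hat{\mathbf U},\mathbf U_1^{(k)})+\mathbb E\,d(\hat{\mathbf A},a(\mathbf V_1^{(k)}))=o(n)$$
*and with the following exact conditional laws given $\mathbf Z_1$. The sequence $\hat{\mathbf U}$ is the output of the memoryless channel $M^k$ on $\mathbf U_1$. The sequence $\hat{\mathbf A}$ is the output of $M^k$ on $\mathbf V_1$, followed by $a$.*

*Proof.* Suppose that $\mathbf F_m$ is a function of $\mathbf Z_m$, and that single-letter channels $\Gamma_1,\Gamma_2$ satisfy
$$\mathbb E\,D\big(P_{\mathbf F_1|\mathbf Z_2}\,\|\,\Gamma_1^n(\cdot|\mathbf F_2)\big)=o(n)\tag{10}$$
and the symmetric relation. Apply the chain rule and convexity over the $2k$ steps. Given $\mathbf Z_1$, the law of $\mathbf F_1^{(k)}$ then has expected divergence $o(n)$ from the output law of the memoryless channel $(\Gamma_1\Gamma_2)^k$ on $\mathbf F_1$. Inequality (1) supplies a coupling at distance $o(n)$.

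For $\mathbf F_m=\mathbf U_m$ and the conditional laws of $P$, condition (10) follows from (9). This gives $\hat{\mathbf U}$.

For $\mathbf F_m=\bar a_m(\mathbf V_m)$, take $\Gamma_1=P_{F_{1,J}|F_{2,J}}$, and define $\Gamma_2$ symmetrically. The left side of (10) is
$$nH(F_{1,J}|F_{2,J})-H(\mathbf F_1|\mathbf Z_2).$$
Both terms equal $nH(\bar a_1(U_1)|\bar a_2(U_2))+o(n)$. For the first, use $\bar P\to P$. For the second, use $\mathbf F_1\equiv\bar a_1(\mathbf U_1)$, (9) and Lemma 3.

By Lemma 3 and $\bar P\to P$, the law $(\Gamma_1\Gamma_2)^k(\cdot|\bar a_1(u))$ converges to the image of $M^k(\cdot|u)$ under $\bar a_1$. Passing to this limit changes $o(n)$ symbols in expectation. Finally, $a$ is a function of $\bar a_1$. ∎

Pass to a subsequence on which the law of $(V_{1,J},V^{(k)}_{1,J})$ converges for every $k$, and do the same for relay 2. Let $(X,\tilde X)$ have the limiting law, and put $R_kf=\mathbb E[f(\tilde X)|X]$. Both marginals are $\mu$, and $R_k$ is self-adjoint.

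### D. The Attack Is Nearly Orthogonal

Fix an eigenvalue $\lambda\in(0,1)$ for which $a=a_\lambda$ is retained. Write $K=K_\lambda$ and $\phi=\phi_\lambda$. Let $\Sigma$ be the covariance of $\phi(U_1)$, let $\ell=\max|\phi|$, and put
$$\boldsymbol\xi=\phi(\mathbf U_1),\qquad\boldsymbol\xi'=\phi(\mathbf V_1).$$
Lemma 4 gives
$$R_kK=M^kK.\tag{11}$$
Below, $\varepsilon_k$ denotes any quantity tending to zero as $k\to\infty$, uniformly in $n$. We always let $n\to\infty$ first. Uniformly over probability densities $p$ with respect to $\mu$,
$$KM^kp=1+\varepsilon_k,\qquad(\mathrm{Id}-K)M^kp=\lambda^k\big((\mathrm{Id}-K)\Pi_\lambda p+\varepsilon_k\big).\tag{12}$$

**Lemma 5.** *For small $\tau>0$, the observations $\mathbf G=\sqrt\tau\boldsymbol\xi+\mathbf N$ and $\mathbf G'=\sqrt\tau\boldsymbol\xi'+\mathbf N'$ satisfy*
$$\liminf_n\frac1nI(\mathbf G;\mathbf G')\ge\frac{\tau^2\|\Sigma\|_F^2}{2(1+\tau\ell^2)^2}.$$

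*Proof. Step 1: comparison with one letter.* For now, let $f$ be any function on $\mathcal U_1$, and put $\mathbf G'=\sqrt\tau f(\mathbf V_1)+\mathbf N'$ and $G=\sqrt\tau f(X)+N$. For small $\tau$ and all large $k$, the pair $(\mathbf G',\hat{\mathbf A})$ is a faint observation of $\mathbf V_1$.

The last step of the chain starts from a copy of $\mathbf Z_2$. So (9) and the Markov property give $I(\mathbf G';\mathbf V_1^{(k)}|\mathbf U_1^{(k)})=o(n)$. Moreover,
$$\mathbf U_1^{(k)}\equiv\hat{\mathbf U},\qquad\hat{\mathbf A}\equiv a(\mathbf V_1^{(k)})\equiv a(\mathbf U_1^{(k)})\equiv a(\hat{\mathbf U}).$$
The two parts of Lemma 2, together with (11), now yield
$$nI(G;\tilde X)\le I(\mathbf G';\hat{\mathbf U})+o(n),\qquad nI(G;a(\tilde X))\ge I(\mathbf G';a(\hat{\mathbf U}))-o(n).$$

Let $S_i=(\mathbf G',\hat U_{<i},(a(\hat U_j))_{j>i})$. Let $p_i$ be the posterior density of $U_{1,i}$ given $S_i$, and put $g_i=M^kp_i$. Since $\hat{\mathbf U}$ is i.i.d.,
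$$I(\mathbf G';\hat{\mathbf U}|a(\hat{\mathbf U}))=\sum_iI(S_i;\hat U_i|a(\hat U_i))=\sum_i\mathbb E\int g_i\log\frac{g_i}{Kg_i}\,d\mu.$$
By (12) and Taylor expansion, the $i$th term is
$$\tfrac12\lambda^{2k}\big(\mathbb E|\mathbb E[\xi_i|S_i]|^2+\varepsilon_k\big).$$
Subtracting the two earlier inequalities and enlarging the conditioning, we obtain
$$I(G;\tilde X|a(\tilde X))\le\frac{\lambda^{2k}}2\Big(\liminf_n\frac1n\mathbb E\big|\mathbb E[\boldsymbol\xi|\mathbf G',\hat{\mathbf U}]\big|^2+\varepsilon_k\Big).\tag{13}$$

*Step 2: eigenfunctions survive.* Let $h$ be a unit $\lambda$-eigenfunction, and take $f=h$ with a fixed small $\tau$. The right side of (13) is $O(\lambda^{2k})$. Applying (5) conditionally on $a(\tilde X)$ gives $|(\mathrm{Id}-K)R_kh|=O(\lambda^k)$. The adjoint of (11) gives $KR_kh=\lambda^kKh$. Hence
$$\langle h,R_kh\rangle=O(\lambda^k).$$

Average over $j$ the spectral measures of $\mathcal M$ at the functions $h(V_{1,j})$. These averages converge to a probability measure $\omega$ on $[0,1]$ whose $k$th moment is $\langle h,R_kh\rangle$. Therefore $\omega$ is supported on $[0,\lambda]$. Its mean is
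$$\lim_n\frac1n\sum_j\mathbb E\big(\mathbb E[h(V_{1,j})|\mathbf Z_2]\big)^2\ge\lim_n\mathbb E\big(\mathbb E[h(V_{1,J})|V_{2,J}]\big)^2=\lambda.$$
So $\omega$ is the point mass at $\lambda$. Thus $\mathcal M^kh(V_{1,j})-\lambda^kh(V_{1,j})$ tends to zero in mean square, on average over $j$, and $R_kh=\lambda^kh$.

Each element of $\mathcal F_\lambda$ has the form $h-Kh$ for some $\lambda$-eigenfunction $h$. With (11), this proves that $R_k=M^k$ on $\mathcal F_\lambda$.

*Step 3: a matching lower bound.* Take $f=\phi$, and let $\zeta_G=\mathbb E[\phi(X)|G]$. This is an element of $\mathcal F_\lambda$, and hence a function on $\mathcal U_1$.

The left side of (13) is the divergence of the law of $(G,\tilde X)$ from a reference law in which $\tilde X$ is redrawn from $\mu$ given $a(\tilde X)$. Use $\lambda^k\zeta_G(\tilde X)$ as a test function.

Under the true law, Step 2 and (12) show that its mean is
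$$\lambda^k\,\mathbb E(M^k\zeta_G)(X)=\lambda^{2k}\big(\mathbb E|\zeta_G|^2+\varepsilon_k\big).$$
Under the reference law, its mean is zero because $K\zeta_G=0$. By (11), its second moment under that law is
$$\lambda^{2k}\,\mathbb E\big(M^kK\zeta_G^2\big)(X)=\lambda^{2k}\big(\mathbb E|\zeta_G|^2+\varepsilon_k\big).$$
The test function is uniformly $O(\lambda^k)$, so the Donsker–Varadhan inequality gives
$$I(G;\tilde X|a(\tilde X))\ge\tfrac12\lambda^{2k}\big(\mathbb E|\zeta_G|^2+\varepsilon_k\big).$$

Compare this with (13). Then apply (5) to the independent coordinates of $\mathbf G$:
$$\liminf_n\frac1nI(\mathbf G;\mathbf G',\hat{\mathbf U})\ge\frac{\tau\,\mathbb E|\zeta_G|^2}{2(1+\tau\ell^2)}+\varepsilon_k.$$
Removing $\hat{\mathbf U}$ costs at most $I(\mathbf Z_1;\hat{\mathbf U})=n\varepsilon_k$. Comparison with the best linear estimator gives $\mathbb E|\zeta_G|^2\ge\tau\|\Sigma\|_F^2/(1+\tau\ell^2)$. Letting $k\to\infty$ completes the proof. ∎

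**Lemma 6.** *There is a randomized function $S$ of $\mathbf Z_1$ with $I(S;\mathbf Z_1)=o(n)$, and an orthogonal map $O_S$ of $\mathcal F_\lambda^n$, such that*
$$\mathbb E|\boldsymbol\xi'-O_S\boldsymbol\xi|^2=o(n).$$
*Consequently, $\phi_\lambda$ is retained.*

*Proof.* We may assume $\mathcal F_\lambda\ne0$. Let
$$S=(\sqrt t\,\boldsymbol\xi+\mathbf N,\ \sqrt{t'}\,\boldsymbol\xi'+\mathbf N'),\qquad\Psi(t,t')=I(S;\mathbf Z_1).$$
Let $\tilde{\mathbf G},\tilde{\mathbf G}'$ be versions of $\mathbf G,\mathbf G'$ with fresh noise. Two observations of strength $\tau$ are equivalent to one of strength $2\tau$, so
$$2\Psi(\tau,\tau)-\Psi(2\tau,0)-\Psi(0,2\tau)=I(\mathbf G;\tilde{\mathbf G})+I(\mathbf G';\tilde{\mathbf G}')-2I(\mathbf G;\mathbf G').$$
By (6), two such observations of a single $\phi(U_1)$ have mutual information $\frac12\tau^2\|\Sigma\|_F^2+o(\tau^2)$. Lemmas 2 and 5 therefore bound the right side by $n\,o(\tau^2)+o(n)$.

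Let $C_{11},C_{22},C_{21}$ be the covariance blocks of $(\boldsymbol\xi,\boldsymbol\xi')$ given $S$, and put
$$\Delta=\|C_{11}\|_F^2+\|C_{22}\|_F^2-2\|C_{21}\|_F^2.$$
By (6), the left side above equals $\frac12\int_{-\tau}^\tau(\tau-|s|)\,\mathbb E\Delta\,ds$, taken along $(t,t')=(\tau+s,\tau-s)$. Let $\tau\to0$ sufficiently slowly with $n$. We can then choose $s$ so that $\mathbb E\Delta=o(n)$. Also $I(S;\mathbf Z_1)\le\tau\ell^2n=o(n)$.

Write a singular value decomposition $C_{21}=\sum_lc_lw'_lw_l^{\mathsf T}$ with complete orthonormal bases, and set $O_S=\sum_lw'_lw_l^{\mathsf T}$. Let $x_l$ and $y_l$ be the conditional variances of $\langle w_l,\boldsymbol\xi\rangle$ and $\langle w'_l,\boldsymbol\xi'\rangle$. The conditional variance of their difference is $z_l=x_l+y_l-2c_l\ge0$. Hence
$$\Delta\ge\sum_l(x_l^2+y_l^2-2c_l^2)\ge\frac12\sum_lz_l^2\ge\frac{(\sum_lz_l)^2}{2n\dim\mathcal F_\lambda}.$$
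So the total conditional variance of $\boldsymbol\xi'-O_S\boldsymbol\xi$ has expectation $o(n)$.

The conditional means of $\boldsymbol\xi'$ and $\boldsymbol\xi$ also have expected squared norm $o(n)$. For $\boldsymbol\xi'$ this follows from (8). For $\boldsymbol\xi$ it follows from independence and Pinsker's inequality. This proves the estimate.

Finally, rounding $O_S^{\mathsf T}\boldsymbol\xi'$ recovers $\boldsymbol\xi$ with $o(n)$ expected symbol errors. Thus
$$H(\boldsymbol\xi|\boldsymbol\xi')\le H(\boldsymbol\xi|\boldsymbol\xi',S)+I(S;\mathbf Z_1)=o(n).\qquad∎$$

### E. From Orthogonal Maps to Shuffles

Let $\nu$ be the law of $\boldsymbol\theta=\Theta(\mathbf U)$, and let $\mathsf w_2$ be the quadratic Wasserstein distance. By Lemma 1, $\mathcal H^n$ is an orthogonal sum of spaces $\mathcal H_\alpha$, one for each slot $\alpha$. The components $\theta_\alpha$ are independent.

Isomorphisms of sources induce isometries of their embeddings. So every shuffle $\sigma$ has an orthogonal matrix $L_\sigma$ with $\Theta(\sigma\mathbf u)=L_\sigma\Theta(\mathbf u)$.

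**Lemma 7.** *Let $O$ be an orthogonal map of $\mathcal H^n$ preserving $\mathcal H_1^n$ and $\mathcal H_2^n$. If $\mathsf w_2^2(O\nu,\nu)=o(n)$, then $\min_\sigma\|O-L_\sigma\|_F^2=o(n)$.*

*Proof.* Let $O_{\alpha\beta}$ be the blocks of $O$, and put $E_{\alpha\beta}=O_{\alpha\beta}O_{\alpha\beta}^{\mathsf T}$. Then $\sum_\beta E_{\alpha\beta}=\mathrm{Id}$.

Fix $q\ge3$, and let $\kappa_\alpha$ be the cumulant tensor of order $q$ of $\theta_\alpha$. The corresponding tensor of $(O\boldsymbol\theta)_\alpha$ is $\sum_\beta O_{\alpha\beta}^{\otimes q}\kappa_\beta$. The vectors $(O\boldsymbol\theta)_\alpha$ are uniformly subgaussian, so the two tensors differ by at most a constant times $\mathsf w_2((O\boldsymbol\theta)_\alpha,\theta_\alpha)$. These distances sum to $o(n)$. Thus
$$\sum_{\alpha,\beta}\langle\kappa_\alpha,O_{\alpha\beta}^{\otimes q}\kappa_\beta\rangle=\sum_\alpha|\kappa_\alpha|^2+o(n).$$

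In each summand, move two tensor factors of $O_{\alpha\beta}$ to the left. Since $\|O_{\alpha\beta}\|\le1$, the summand is at most
$$\tfrac12\langle\kappa_\alpha,(E_{\alpha\beta}\otimes E_{\alpha\beta}\otimes\mathrm{Id})\kappa_\alpha\rangle+\tfrac12|(\mathrm{Id}\otimes O_{\alpha\beta})\kappa_\beta|^2,$$
where $\mathrm{Id}$ acts on the remaining factors. By orthogonality, the second terms sum to $\frac12\sum_\beta|\kappa_\beta|^2$. Therefore
$$\sum_{\alpha,\beta}g_{\alpha,q}(E_{\alpha\beta})=o(n),\qquad g_{\alpha,q}(E):=\langle\kappa_\alpha,(E\otimes(\mathrm{Id}-E)\otimes\mathrm{Id})\kappa_\alpha\rangle\ge0.\tag{14}$$

We claim that there are $q_0$ and $c_1>0$ such that
$$\sum_{q=3}^{q_0}g_{\alpha,q}(E)\ge c_1\min\{\operatorname{tr}E,\ \operatorname{tr}(\mathrm{Id}-E)\}\tag{15}$$
whenever $0\preceq E\preceq\mathrm{Id}$ preserves the two relays' subspaces of $\mathcal H_\alpha$.

First suppose that $g_{\alpha,q}(E)=0$ for every $q\ge3$. If $w$ were an eigenvector of $E$ with eigenvalue in $(0,1)$, all cumulants of $\langle w,\theta_\alpha\rangle$ above order two would vanish. A bounded variable with this property is constant, contrary to Lemma 1. So $E$ is a projection.

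All mixed cumulants of $E\theta_\alpha$ and $(\mathrm{Id}-E)\theta_\alpha$ above order two also vanish. Their joint cumulant generating function is therefore the sum of the two marginal ones and a bilinear form. All three generating functions grow at most linearly, so the form is zero. The two vectors are thus independent. They factor the source in slot $\alpha$, and primality forces $E=0$ or $E=\mathrm{Id}$.

Compactness now proves (15) outside any neighborhoods of $0$ and $\mathrm{Id}$. Near $0$, the left side of (15) is
$$\operatorname{tr}(EB)-O((\operatorname{tr}E)^2),\qquad\text{where }\langle w,Bw\rangle=\sum_{q=3}^{q_0}|\kappa_\alpha(w,\cdot)|^2.$$
The kernels of these forms decrease with $q_0$. Their intersection is trivial, by the argument about bounded variables above. So $B$ is positive definite for large $q_0$. The case near $\mathrm{Id}$ is symmetric. There are finitely many kinds of slots, so the constants are uniform, and (15) follows.

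By (14) and (15), all but $o(n)$ block rows contain one block carrying all but $o(1)$ of the row's squared Frobenius norm. The same holds for columns, because $O^{\mathsf T}$ satisfies the same hypothesis. A column contains boundedly many such row-dominant blocks. After discarding $o(n)$ slots, the dominant blocks therefore form a matching. We may also assume that, uniformly on this matching,
$$O_{\alpha\beta}O_{\alpha\beta}^{\mathsf T}\to\mathrm{Id},\qquad O_{\alpha\beta}^{\mathsf T}O_{\alpha\beta}\to\mathrm{Id},\qquad\mathsf w_2(O_{\alpha\beta}\theta_\beta,\theta_\alpha)\to0.$$

By compactness, each matched block is within $o(1)$ of an isometry that respects the relays' subspaces and carries the law of $\theta_\beta$ to that of $\theta_\alpha$. Since the embeddings are injective, this isometry comes from an isomorphism of prime sources.

In each isomorphism class, equally many rows and columns remain unmatched. Completing the matching within each class gives the required shuffle. ∎

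### F. Completion of the Proof

For the largest eigenvalue $\lambda<1$, the function $a_\lambda$ is constant and hence retained. Lemmas 1 and 6 let us descend through all positive eigenvalues, for each relay. Thus $\Phi_1$ and $\Phi_2$ are retained, and $\mathbf U\equiv\mathbf V$.

Let $S$ collect the finitely many variables from Lemma 6, generated with independent noises. Let $O_S$ be the direct sum of their orthogonal maps. Then
$$I(S;\mathbf U,\mathbf V)=o(n),\qquad\mathbb E|\Theta(\mathbf V)-O_S\Theta(\mathbf U)|^2=o(n).\tag{16}$$
We also have
$$\mathbb E\,D(P_{\mathbf U|S}\|P^n)=o(n),\qquad\mathbb E\,D(P_{\mathbf V|S}\|\bar P^n)=nH(\bar P)-H(\mathbf V|S)=o(n).$$
By (1), both conditional laws are at expected $\bar d$-distance $o(n)$ from $P^n$. Since $\Theta$ is bounded, (16) gives $\mathbb E\,\mathsf w_2^2(O_S\nu,\nu)=o(n)$.

Let $\sigma=\sigma(S)$ minimize $\|O_S-L_\sigma\|_F$. Lemma 7 and Markov's inequality give $\mathbb E\|O_S-L_\sigma\|_F^2=o(n)$.

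Given $S$, couple $\mathbf U$ optimally with a block of law $P^n$. The embedding of that block is centered and has bounded covariance, and $\|O_S-L_\sigma\|\le2$. Hence, for a constant $c_2$,
$$\mathbb E|(O_S-L_\sigma)\Theta(\mathbf U)|^2\le c_2\,\mathbb E\|O_S-L_\sigma\|_F^2+c_2\,\mathbb E\,\bar d(P_{\mathbf U|S},P^n)=o(n).$$
Together with (16) and the injectivity of $\Theta$, this yields $\mathbb E\,d(\mathbf V,\sigma\mathbf U)=o(n)$. Since $\sigma$ is a function of $S$, we also have $I(\sigma;\mathbf U,\mathbf V)=o(n)$. ∎

## References

[1] R. Cao, T. F. Wong, T. Lv, H. Gao and S. Yang, "Detecting Byzantine attacks without clean reference," *IEEE Trans. Inf. Forensics Security*, 2016; arXiv:1607.05332.

[2] E. Graves and T. F. Wong, "Detectability of symbol manipulation by an amplify-and-forward relay," arXiv:1205.2681.

[3] X. He and A. Yener, "Strong secrecy and reliable Byzantine detection in the presence of an untrusted relay," arXiv:1004.1423.

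[4] T. Berg, O. Shayevitz, Y.-H. Kim and L. Wang, "Distributed source simulation with no communication," arXiv:1906.06970.

[5] H. Amini Khorasgani, H. K. Maji and H. H. Nguyen, "Secure non-interactive simulation: Feasibility and rate," *EUROCRYPT*, 2022.

[6] P. Agarwal, V. Narayanan, S. Pathak, M. Prabhakaran, V. M. Prabhakaran and M. A. Rehan, "Secure non-interactive reduction and spectral analysis of correlations," *EUROCRYPT*, 2022.

[7] K. Bhushan, A. K. Misra, V. Narayanan and M. Prabhakaran, "Secure non-interactive reducibility is decidable," *TCC*, 2022.

[8] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

[9] R. Matveev and J. W. Portegies, "Tropical limits of probability spaces, Part I," arXiv:1704.00297.

[10] A. Makur and L. Zheng, "Comparison of contraction coefficients for $f$-divergences," *Probl. Inf. Transm.*, 2020.

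[11] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022; building on R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, 2020.

[12] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, 1994.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[14] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[15] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.
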